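# A short proof of the second order sufficient conditions for time-optimal bang-bang control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum time problems with fixed endpoints, control-affine dynamics of class $C^2$, and a convex polyhedron as control set. By a theorem of Osmolovskii, a bang-bang extremal with finitely many switchings is a strict strong minimum under three conditions. The Hamiltonian is minimized only at the control value, or at a switching time only on the edge joining the two values. The switchings are transversal. The maximum of a quadratic form over all multipliers is positive at each nonzero element of the critical subspace. We give a short direct proof of this theorem, based on Taylor's formula, Gronwall's inequality, and compactness in a finite-dimensional space. It covers abnormal extremals, nonunique multipliers, nonautonomous systems, and unbounded polyhedra.

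**Key words.** bang-bang control, minimum time, second order sufficient conditions, strong minimum, nonunique multipliers

**AMS subject classifications.** 49K15, 49K30

## 1. Introduction

Second order sufficient conditions (SSC) for bang-bang controls have been developed mainly along two lines. The first starts from the theory of higher order conditions of Levitin, Milyutin, and Osmolovskii [7] and passes through Osmolovskii's theory of broken extremals; cf. [9, 11, 14]. For time-optimal problems it leads to Theorem 3.3 of Maurer and Osmolovskii [8], on which all optimality tests in that paper rest. The theorem is quoted there without proof, with a reference to [9] and, for parts of the argument, to [11]. Earlier, Sarychev [18] had obtained $L_1$-local optimality under a more restrictive condition.

The second line embeds the trajectory in a field of extremals; cf. Agrachev, Stefani, and Zezza [2], Noble and Schättler [10], Poggiolini and Stefani [17], Poggiolini and Spadini [16], and Agrachev and Motta [1]. It requires the construction of a piecewise smooth Hamiltonian flow and a proof that its projection is invertible. Relating the second variation of [2] to the quadratic form of [8] is a further task, carried out in [13]. Moreover, a field is built from one multiplier, whereas in [8, Theorem 3.3] the multiplier may change with the critical direction.

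Our aim is to prove [8, Theorem 3.3] in full, using neither the general theory nor a field of extremals. There are two tools.

1. We write a competing control as a combination of the vertices and recession directions of the polyhedron. This separates the variation along the switching edges from a remainder, which has the right sign for *all* multipliers and is negligible in size.
2. We record the edge variation by its two masses, one on each side of the switching time. Their difference gives the critical direction. Their product controls the variations that the quadratic form does not see.

Several ingredients are known. Measuring a variation near a switching time by its signed size and its first moment goes back to Osmolovskii [9, 11]. Passing to the primitive of the control variation is the idea of Goh [6]; cf. also [3]. Direct $L_1$-estimates for bang-bang controls appear in Felgenhauer [5] and in Osmolovskii and Veliov [15]. Closest in method is the work of Christof and Wachsmuth [4], who argue by contradiction with rescaled variations that concentrate on the switching set. Their bang-bang result concerns box constraints without terminal conditions, and uses weak-star limits of measures and a quadratic growth estimate. Neither is needed here. Our contribution is the proof, not the theorem.

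Section 2 describes the problem and the minimum principle. Section 3 introduces the critical subspace and the quadratic form and states the theorem, which is proved in section 4. Section 5, which is not needed for that proof, derives the $Q$-tests of [8].

## 2. Time-optimal bang-bang control problems

**2.1. The problem and the notion of minimum.** We use the notation of [8]. The task is to minimize the final time $T>0$ subject to

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\qquad x(0)=x_0,\quad x(T)=x_1,\tag{2.1}$$

$$u(t)\in U,\qquad (t,x(t))\in\mathcal Q,\qquad t\in\Delta=[0,T].\tag{2.2}$$

The set $\mathcal Q\subset\mathbb R^{1+d(x)}$ is open, $a$ and $B$ are of class $C^2$ on $\mathcal Q$, and $U\subset\mathbb R^{d(u)}$ is a convex polyhedron, possibly unbounded. An *admissible trajectory* $\mathcal T=(x,u,T)$ satisfies (2.1), (2.2) with $x$ absolutely continuous and $u$ measurable and essentially bounded. Controls that agree almost everywhere are identified.

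**Definition 2.1.** *An admissible trajectory $\mathcal T$ is a strict strong minimum if, for some $\varepsilon>0$, there is no admissible $(\tilde x,\tilde u,\tilde T)\neq\mathcal T$ with*

$$0\le T-\tilde T<\varepsilon,\qquad \max_{[0,\tilde T]}|\tilde x(t)-x(t)|<\varepsilon.\tag{2.3}$$

This is [8, Definition 2.1] in contrapositive form.

**2.2. Multipliers.** Fix an admissible $\mathcal T$ whose control is piecewise constant, with set of jump points $\theta=\{t_1,\dots,t_s\}$, where $0<t_1<\dots<t_s<T$. For a function $y$ we write $y^{k\pm}=y(t_k\pm0)$ and $[y]^k=y^{k+}-y^{k-}$. With a row vector $\psi$, put

$$H(t,x,u,\psi)=\psi f(t,x,u),\qquad \sigma(t,x,\psi)=\psi B(t,x).$$

The argument $(t)$ indicates evaluation along $\mathcal T$, and an asterisk denotes transposition.

Let $M_0$ be the set of continuous, piecewise $C^1$ pairs $\lambda=(\psi_0,\psi)$ on $\Delta$ with $\psi_0(T)\ge0$ and $|\psi(0)|=1$ such that, on $\Delta\setminus\theta$,

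$$\dot\psi=-H_x(t),\qquad \dot\psi_0=-H_t(t),\qquad \psi(t)\dot x(t)=-\psi_0(t),\tag{2.4}$$

$$\sigma(t)(v-u(t))\ge0\quad\text{for all }v\in U.\tag{2.5}$$

By (2.5), the function $\sigma(t)[u]^k$ is nonnegative just before $t_k$ and nonpositive just after it, so it vanishes at $t_k$. It is also differentiable there. Indeed, with $g=B[u]^k$, its one-sided derivatives differ by $[\dot\psi]^kg+\psi g_x[\dot x]^k=-\psi g_xg+\psi g_xg=0$. Hence

$$D^k(\lambda):=-\frac{d}{dt}\Big(\sigma(t)[u]^k\Big)\Big|_{t=t_k}\ge0.\tag{2.6}$$

This number is denoted by $D^k(H)$ in [8].

**2.3. The bang-bang property.** The control $u$ is called *bang-bang* if some $\hat\lambda\in M_0$, with switching function $\hat\sigma$, satisfies

$$\operatorname*{Arg\,min}_{v\in U}\ \hat\sigma(t)v=[u(t-0),u(t+0)]\quad\text{for all }t\in\Delta.\tag{2.7}$$

The right-hand side is a line segment, which reduces to the point $u(t)$ for $t\notin\theta$, including $t=0$ and $t=T$. In particular, the values of $u$ are vertices of $U$.

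## 3. Critical subspace, quadratic form, and the sufficient conditions

**3.1. Critical subspace.** Consider triples $\bar z=(\bar T,\xi,\bar x)$, where $\bar T\in\mathbb R$, $\xi\in\mathbb R^s$, and $\bar x$ solves

$$\dot{\bar x}=f_x(t)\bar x\ \text{ on }\Delta\setminus\theta,\qquad \bar x(0)=0,\qquad [\bar x]^k=[\dot x]^k\xi_k,\quad k=1,\dots,s.$$

If $\Phi(t,\tau)$ is the transition matrix of $\dot y=f_x(t)y$, then

$$\bar x(t)=\sum_{k:\ t_k<t}\Phi(t,t_k)[\dot x]^k\xi_k .\tag{3.1}$$

So these triples form a space of dimension $s+1$. The *critical subspace* $\mathcal K$ consists of those with

$$\bar x(T)+\dot x(T)\bar T=0.\tag{3.2}$$

**3.2. Quadratic form.** For $\lambda\in M_0$ and any such triple, critical or not, put

$$\Omega(\lambda,\bar z)=\sum_{k=1}^s\Big(D^k(\lambda)\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\xi_k\Big)+\int_0^T\langle H_{xx}(t)\bar x,\bar x\rangle\,dt-\kappa\bar T^2,\tag{3.3}$$

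where $\bar x^k_{\rm av}=\frac12(\bar x^{k-}+\bar x^{k+})$ and $\kappa=\dot\psi_0(T)-\dot\psi(T)\dot x(T)$.

**Theorem 3.1** (Osmolovskii; [8, Theorem 3.3]). *Suppose that*

(a) *$u$ is bang-bang in the sense of (2.7);*

(b) *some $\lambda\in M_0$ satisfies $D^k(\lambda)>0$ for $k=1,\dots,s$;*

(c) *$\max_{\lambda\in M_0}\Omega(\lambda,\bar z)>0$ for every $\bar z\in\mathcal K\setminus\{0\}$.*

*Then $\mathcal T$ is a strict strong minimum.*

The multipliers in (a), (b), and (c) may all be different, and any of them may have $\psi_0(T)=0$.

## 4. Proof of the sufficient conditions

Throughout this section we assume (a). The parameter $\rho>0$ is so small that the intervals $I_k=[t_k-\rho,t_k+\rho]$ are disjoint and lie in $(0,T-\rho)$.

**4.1. Splitting of the control variation.** We use two standard facts [19, Chapters 7 and 8]. First, a polyhedron $U$ that has a vertex is the sum of the convex hull of its vertices $v_i$ and the cone generated by finitely many nonzero recession directions $e_j$. Second, each element of a finitely generated cone is a nonnegative combination of linearly independent generators.

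**Lemma 4.1.** *There is $c(\rho)\in(0,1]$ such that every bounded measurable $\tilde u:[0,\tilde T]\to U$ with $\tilde T\le T$ can be written as*

$$\tilde u-u=\sum_{k=1}^s\alpha_k[u]^k+r\tag{4.1}$$

*with bounded measurable functions $\alpha_k$, $r$ that satisfy, almost everywhere,*

(i) *$\alpha_k=0$ outside $I_k$, $\ 0\le\alpha_k\le1$ before $t_k$, and $-1\le\alpha_k\le0$ after $t_k$;*

(ii) *$\alpha_k\,\sigma[u]^k\ge0$ and $\sigma r\ge0$ for every $\lambda\in M_0$;*

(iii) *$\hat\sigma r\ge c(\rho)|r|$.*

*Proof.* Write

$$\tilde u(t)-u(t)=\sum_i\beta_i(t)(v_i-u(t))+\sum_j\mu_j(t)e_j,\qquad \beta_i,\mu_j\ge0,\quad\sum_i\beta_i=1.$$

The weights can be chosen bounded and measurable. To see this, list the linearly independent subsets of $\{(v_i,1),(e_j,0)\}$ and expand $(\tilde u(t),1)$ in the first one whose cone contains it.

On the left half of $I_k$ let $\alpha_k$ be the weight of the vertex $u^{k+}$. On the right half let $-\alpha_k$ be the weight of $u^{k-}$. Put $\alpha_k=0$ elsewhere, and let $r$ collect all other terms. Then (4.1) and (i) hold, and (ii) follows from (2.5) term by term.

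The points $t_k$ and $t_k\pm\rho$ divide $\Delta$ into finitely many closed intervals $J$. Inside each $J$ the control $u$ is a constant $u_J$, and $r(t)$ is a nonnegative combination of finitely many fixed vectors $g$. These are the $e_j$ and the $v_i-u_J\ne0$, where $v_i\ne u^{k\pm}$ if $J\subset I_k$.

We have $\hat\sigma(t)g>0$ on all of $J$, endpoints included. Otherwise the set of minimizers in (2.7) would contain a ray, or a vertex different from $u(t\pm0)$. By compactness, $\hat\sigma(t)g\ge c(\rho)|g|$ for all $J$, $g$, and $t\in J$, with some $c(\rho)\in(0,1]$. The triangle inequality gives (iii). ∎

**4.2. An increment inequality.** Suppose that $\mathcal T$ is not a strict strong minimum. For each small $\rho$ choose an admissible $(\tilde x,\tilde u,\tilde T)\ne\mathcal T$ that satisfies (2.3) with

$$\varepsilon=\rho\,c(\rho)\le\rho .$$

Then every $I_k$ lies in $(0,\tilde T)$. Put $h=T-\tilde T$, $\delta x=\tilde x-x$, and $\delta u=\tilde u-u$, and split $\delta u$ as in (4.1). Norms and unmarked integrals refer to $[0,\tilde T]$. Define

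$$m_k^-=\int_{t_k-\rho}^{t_k}|\alpha_k|\,dt,\qquad m_k^+=\int_{t_k}^{t_k+\rho}|\alpha_k|\,dt,$$

$$\gamma=h+\sum_k(m_k^-+m_k^+)+\|r\|_1,\qquad \eta=h+\|\delta x\|_\infty .$$

Since the two trajectories differ, $\gamma>0$.

The symbols $O$ and $o$ refer to $\rho\to0$. They are uniform in $t$ and may depend on the multiplier under consideration. For small $\rho$, the graph of $\tilde x$ lies in a fixed compact tube around the graph of $x$ in $\mathcal Q$. We have $\|\delta u\|_1=O(\gamma)$ and

$$\delta\dot x=f(t,\tilde x,u)-f(t,x,u)+B(t,\tilde x)\,\delta u,\qquad\delta x(0)=0.\tag{4.2}$$

Gronwall's inequality and (2.3) therefore give

$$\eta=O(\gamma),\qquad \eta\le2\varepsilon\le2\rho.\tag{4.3}$$

**Lemma 4.2.** *For every $\lambda\in M_0$,*

$$2\int\sigma\,\delta u\,dt+2\int\delta u^*H_{ux}\,\delta x\,dt+\int\langle H_{xx}\delta x,\delta x\rangle\,dt-\kappa h^2\le o(\eta\gamma).\tag{4.4}$$

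*Moreover,*

$$\|r\|_1=O(\rho\gamma).\tag{4.5}$$

*Proof.* By (4.2), the adjoint equation, and Taylor's formula in $x$,

$$\frac d{dt}(\psi\,\delta x)=\sigma\,\delta u+\delta u^*H_{ux}\delta x+\tfrac12\langle H_{xx}\delta x,\delta x\rangle+o(\eta^2)+O(\eta^2|\delta u|).$$

By (4.3), the two remainders have integral $o(\eta\gamma)$. Since $\tilde x(\tilde T)=x_1=x(T)$, we have $\delta x(\tilde T)=\int_{\tilde T}^T\dot x\,dt$. Using $\psi\dot x=-\psi_0$, we obtain

$$\psi(\tilde T)\,\delta x(\tilde T)=\int_{\tilde T}^T\Big(-\psi_0(t)+\big(\psi(\tilde T)-\psi(t)\big)\dot x(t)\Big)dt=-\psi_0(T)h+\tfrac12\kappa h^2+o(h^2).$$

Integrating the first identity and using $\psi_0(T)h\ge0$ proves (4.4).

Now apply (4.4) to $\hat\lambda$. All terms except the first are $O(\eta\gamma)$, hence $O(\varepsilon\gamma)$. By Lemma 4.1(ii) and (iii),

$$c(\rho)\|r\|_1\le\int\hat\sigma\,\delta u\,dt\le O(\varepsilon\gamma).$$

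Since $\varepsilon=\rho\,c(\rho)$, this is (4.5). ∎

**4.3. Estimate of the quadratic form.** Associate with the competing trajectory the triple $\bar z=(\bar T,\xi,\bar x)$ given by

$$\bar T=-h,\qquad \xi_k=\int\alpha_k\,dt=m_k^--m_k^+,\tag{4.6}$$

and by (3.1).

**Lemma 4.3.** *We have $\bar x(T)+\dot x(T)\bar T=o(\gamma)$ and, for every $\lambda\in M_0$,*

$$\Omega(\lambda,\bar z)+2\sum_{k=1}^sD^k(\lambda)\,m_k^-m_k^+\le o(\gamma^2).\tag{4.7}$$

*Proof.* By (4.2) and (4.3), $\delta\dot x=f_x(t)\delta x+B(t)\delta u$ up to a term with $L_1$-norm $O(\rho\gamma)$. For $\tau\in I_k$ we have $\Phi(t,\tau)B(\tau)[u]^k=\Phi(t,t_k)[\dot x]^k+O(\rho)$. Put $w_k(t)=\int_0^t\alpha_k\,d\tau$. Variation of constants, (4.1), and (4.5) yield

$$\delta x(t)=\sum_k\Phi(t,t_k)[\dot x]^kw_k(t)+O(\rho\gamma).$$

Since $w_k=0$ before $I_k$ and $w_k=\xi_k$ after $I_k$, comparison with (3.1) gives

$$\delta x(t)=\begin{cases}\bar x(t)+O(\rho\gamma), & t\notin\bigcup_kI_k,\\[2pt] \bar x^{k-}+[\dot x]^kw_k(t)+O(\rho\gamma), & t\in I_k.\end{cases}\tag{4.8}$$

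Take $t=\tilde T$. As $\delta x(\tilde T)=\dot x(T)h+O(h^2)$ and $\bar x(\tilde T)=\bar x(T)+O(h\gamma)$, the first assertion follows.

It remains to evaluate the three integrals in (4.4).

*The third integral.* Both $\delta x$ and $\bar x$ are $O(\gamma)$, and the intervals $I_k$ and $[\tilde T,T]$ have total length $O(\rho)$. So (4.8) gives

$$\int\langle H_{xx}\delta x,\delta x\rangle\,dt=\int_0^T\langle H_{xx}\bar x,\bar x\rangle\,dt+O(\rho\gamma^2).$$

*The second integral.* On $I_k$ we have $([u]^k)^*H_{ux}(t)=[H_x]^k+O(\rho)$ and $\alpha_k=\dot w_k$. By (4.5) and (4.8), the integral equals, up to $O(\rho\gamma^2)$,

$$\sum_k\int_{I_k}[H_x]^k\big(\bar x^{k-}+[\dot x]^kw_k\big)\dot w_k\,dt=\sum_k[H_x]^k\big(\bar x^{k-}\xi_k+\tfrac12[\dot x]^k\xi_k^2\big)=\sum_k[H_x]^k\bar x^k_{\rm av}\xi_k .$$

*The first integral.* If $0\le\beta\le1$ on $[0,\rho]$, then $W(\tau)=\int_0^\tau\beta$ satisfies $W(\tau)\le\tau$, and so

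$$2\int_0^\rho\tau\beta(\tau)\,d\tau\ge2\int_0^\rho W\dot W\,d\tau=W(\rho)^2.$$

We apply this to $\beta(\tau)=|\alpha_k(t_k\pm\tau)|$. Let $d_k\ge0$ be the infimum of $|\sigma(t)[u]^k|/|t-t_k|$ over $I_k\setminus\{t_k\}$. By (2.6), $d_k=D^k(\lambda)+o(1)$. Lemma 4.1(ii) now gives

$$\begin{aligned}2\int\sigma\,\delta u\,dt&\ge\sum_k2d_k\int_{I_k}|t-t_k|\,|\alpha_k|\,dt\ge\sum_kd_k\big((m_k^-)^2+(m_k^+)^2\big)\\&=\sum_kD^k(\lambda)\big(\xi_k^2+2m_k^-m_k^+\big)+o(\gamma^2).\end{aligned}$$

Inserting the three results in (4.4), and using $\eta=O(\gamma)$, we obtain (4.7). ∎

**4.4. Proof of Theorem 3.1.** Suppose that the conclusion fails, and choose competing trajectories as in section 4.2. The vector $(h,m^-,m^+)/\gamma\in\mathbb R^{2s+1}$ has nonnegative entries, whose sum tends to $1$ by (4.5). Along some sequence $\rho\to0$ it therefore converges to a *nonzero* vector $(h_0,n^-,n^+)$ with nonnegative entries.

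By (4.6), $\bar z/\gamma$ converges along this sequence to the triple $\bar z_0$ with $\bar T=-h_0$ and $\xi=n^--n^+$. Lemma 4.3 shows that $\bar z_0\in\mathcal K$ and

$$\Omega(\lambda,\bar z_0)+2\sum_{k=1}^sD^k(\lambda)\,n_k^-n_k^+\le0\qquad\text{for every }\lambda\in M_0.\tag{4.9}$$

The sum is nonnegative by (2.6), so condition (c) forces $\bar z_0=0$. This means that $h_0=0$ and $n^-=n^+$. Then (4.9) reads $\sum_kD^k(\lambda)(n_k^-)^2\le0$, and condition (b) forces $n^-=n^+=0$. This contradicts $(h_0,n^-,n^+)\neq0$. ∎

*Remark.* Each hypothesis has a single role. Condition (a) confines the control variation to the switching edges and to short intervals around $\theta$. Condition (c) excludes a net shift of the switching times or of the final time. Condition (b) excludes variations whose masses on the two sides of each $t_k$ cancel.

## 5. Verification of the conditions by the $Q$-transformation

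For completeness we derive the optimality tests of [8, section 4]. The transformation is taken from [8] and from Osmolovskii and Lempio [12]. We only shorten the argument.

Let $s\ge1$, and suppose that some multiplier has $\psi_0(T)>0$. For this multiplier and $\bar z\in\mathcal K$, the function $\psi\bar x$ has derivative zero and jumps $\sigma(t_k)[u]^k\xi_k=0$. Hence $0=\psi(T)\bar x(T)=\psi_0(T)\bar T$ by (3.2) and (2.4). Thus $\bar T=0$, and $\bar x$ vanishes outside $[t_1,t_s]$.

Now fix any $\lambda\in M_0$. Let $Q$ be a symmetric matrix function that solves

$$\dot Q+f_x^*Q+Qf_x+H_{xx}=0$$

on each interval $(t_k,t_{k+1})$, and let $Q^{1-}$ and $Q^{s+}$ be arbitrary symmetric matrices. On these intervals $\frac d{dt}\langle Q\bar x,\bar x\rangle=-\langle H_{xx}\bar x,\bar x\rangle$. So on $\mathcal K$ we have $\Omega(\lambda,\bar z)=\sum_k\omega_k$, where

$$\omega_k=D^k(\lambda)\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\xi_k+[\langle Q\bar x,\bar x\rangle]^k .$$

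Put

$$q_{k\pm}=([\dot x]^k)^*Q^{k\pm}+[H_x]^k,\qquad b_{k\pm}=D^k(\lambda)\pm q_{k\pm}[\dot x]^k,\qquad M_{k\pm}=\begin{pmatrix}b_{k\pm}&q_{k\pm}\\ q_{k\pm}^*&[Q]^k\end{pmatrix}.$$

Substituting $\bar x^{k\pm}=\bar x^{k\mp}\pm[\dot x]^k\xi_k$ shows, for either choice of sign, that $\omega_k$ is the quadratic form with matrix $M_{k\pm}$ in the variables $(\xi_k,\bar x^{k\mp})$.

**Corollary 5.1.** *Let $s\ge1$, let (a) and (b) hold, and let some multiplier have $\psi_0(T)>0$. Then $\mathcal T$ is a strict strong minimum if, for some $\lambda$ and $Q$ as above, one of the following holds:*

(i) *$b_{k+}>0$ for $k<s$, and $M_{k+}$ is positive semidefinite for $k>1$;*

(ii) *$b_{k-}>0$ for $k>1$, and $M_{k-}$ is positive semidefinite for $k<s$;*

(iii) *$s=2$, $b_{1+}>0$, and $b_{2-}>0$.*

*Proof.* We verify (c). Let $\bar z\in\mathcal K\setminus\{0\}$. Since $\bar T=0$, we have $\xi\ne0$.

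In case (i), let $j$ be the first index with $\xi_j\ne0$. Then $\bar x=0$ before $t_j$. If $j<s$, it follows that $\Omega(\lambda,\bar z)\ge\omega_j=b_{j+}\xi_j^2>0$. If $j=s$, then $\bar x\equiv0$, and the multiplier $\lambda'$ from (b) gives $\Omega(\lambda',\bar z)=D^s(\lambda')\xi_s^2>0$.

Case (ii) is symmetric, with the last index in place of the first. In case (iii), $\bar x^{1-}=\bar x^{2+}=0$ gives $\Omega(\lambda,\bar z)=b_{1+}\xi_1^2+b_{2-}\xi_2^2>0$. ∎

These are the optimality tests furnished by Theorems 4.3, 4.4, and 4.9 of [8]. If $b_{k\pm}>0$, the jump condition $b_{k\pm}[Q]^k=q_{k\pm}^*q_{k\pm}$ makes $M_{k\pm}$ positive semidefinite, which gives the tests of Theorems 4.6 and 4.8 there. For $s=1$, condition (i) is void, and we recover [8, Theorem 3.4].

## 6. Conclusion

The SSC for time-optimal bang-bang controls with fixed endpoints follow from one inequality, (4.7), which holds for all multipliers and involves only $2s+1$ numbers attached to a competing trajectory. The quadratic form (3.3) arises directly from the Taylor expansion, and no normality or uniqueness of the multiplier is needed. Like the theorem itself, the argument relies on (2.7). It does not cover the double switchings treated in [16], or the optimality without restriction on the final time studied in [17].
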